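# When Real Samples Make Reparameterization Policy Gradients Exponentially Biased

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model can be differentiated along its own predictions (RP-DP) or along real trajectories (RP-DR). The second choice avoids compounding prediction errors, yet the known bias bounds for both grow exponentially with the unroll length. We determine when this growth actually occurs under Gaussian transition noise. For RP-DP it never does. For RP-DR, generically, it occurs when the closed loop amplifies the curl of a vector field faster than the discount damps it, as a dynamo amplifies a magnetic field. The rate is controlled by the expansion of areas rather than lengths. Exponential bias is impossible in dimension one and for injective systems in dimension two, and it is possible in every other case, for arbitrarily accurate models. In a solvable example, RP-DP is unbiased while RP-DR with the same model ascends to the worst policy. Constraining the backpropagated signal to be a gradient removes the instability in every dimension.

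## 1 Introduction

Reparameterization (RP) policy gradient methods train a controller by backpropagating through a learned model. Zhang et al. (2023) divide them into two families. RP-DP evaluates the model's derivatives on predicted states, as in Clavera et al. (2020). RP-DR evaluates them on real states, as in Abbeel et al. (2006) and Heess et al. (2015). Since real states carry no prediction error, RP-DR appears to be the safer choice, and recent experiments favor it (Amigo et al., 2025).

The existing theory does not separate the two. Zhang et al. give both the same bias bound, which is exponential in the unroll length $h$ with a base determined by Lipschitz constants. Bias cannot be averaged away, so this term sets the floor in their convergence guarantee. With noisy transitions, however, the true gradient stays bounded however chaotic the system is. We therefore ask: *when the true gradient is bounded, can a small model error still cause an exponentially large bias, and does it matter on which trajectories the model is differentiated?*

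The answer rests on one structural difference. In expectation, RP-DP backpropagates the gradient of a function, namely the model's value. RP-DR combines the Jacobians of one system with the transitions of another, so its backpropagated signal acquires a small curl. The dynamics may then amplify that curl.

Our contributions are as follows.

- We show that the bias of RP-DR is governed by the spectral radius $\rho$ of an operator that depends only on the true closed loop. If $\gamma\rho<1$, the bias is linear in the model error, uniformly in $h$. If $\gamma\rho>1$, it generically grows at rate $\gamma\rho$ as the model error tends to zero. The bias of RP-DP is linear in the model error in both cases.
- We prove $\rho\le\max\{1,A\}$, where $A$ is the largest factor by which the closed loop expands areas. In the plane, $\rho$ is also at most the number of preimages of a point. Both bounds are sharp.
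- We classify, by dimension and injectivity, the systems in which exponential bias can occur.
- We give a corrected RP-DR method with polynomial bias in every dimension.

Section 2 fixes the setting and Section 3 derives the operator. Section 4 states the results, Section 5 discusses earlier work, and Section 6 solves an example. Proofs are in Appendix A.

## 2 Background

**Reinforcement Learning.** States lie in $\mathbb R^d$ and evolve by
$$s_0\sim\mu,\qquad a_i=\pi_\theta(s_i,\varsigma_i),\qquad s_{i+1}=f(s_i,a_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,I).$$
The policy noises $\varsigma_i$ are i.i.d., and all sources of randomness are independent. Other noise levels reduce to this one by rescaling. The model replaces $f$ by $\widehat f$. We study one directional derivative, so $\theta$ is a scalar. Define the closed loop and its velocity by
$$F(s,\varsigma)=f(s,\pi_\theta(s,\varsigma)),\qquad u=\partial_\theta F,$$
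and define $\widehat F,\widehat u$ in the same way from $\widehat f$. We write $D$ for the Jacobian in $s$.

For a discount $\gamma\in(0,1)$, a reward $r$ and a critic $\widehat V$, the $h$-step value expansion under the true dynamics is
$$J_h(\theta)=\mathbb E\Big[\sum_{i<h}\gamma^ir(s_i)+\gamma^h\widehat V(s_h)\Big].$$
Its effective horizon is $H=\sum_{i=0}^h\gamma^i\le\min\{h+1,(1-\gamma)^{-1}\}$.

**Assumption 2.1** (Bounded Closed Loop). The maps $f,\widehat f$ and $(s,\theta)\mapsto\pi_\theta(s,\varsigma)$ are $C^1$ with uniformly bounded derivatives. At the current $\theta$, we have $|F|\le R$, $\|DF\|\le L$ and $|u|\le1$, where $R,L\ge1$. The functions $r,\widehat V$ are $C^1$, and their values and gradients have norm at most $1$.

This assumption is in force except in Section 6. The model error is
$$\epsilon=\sup_{s,\varsigma}\max\big\{|\widehat F-F|,\ \|D\widehat F-DF\|,\ |\widehat u-u|\big\}.$$

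**RP Gradient Estimators.** Along a trajectory, set $\dot s_0=0$ and $\dot s_{i+1}=D\widehat F(s_i,\varsigma_i)\dot s_i+\widehat u(s_i,\varsigma_i)$, and compute
$$\sum_{i<h}\gamma^i\nabla r(s_i)\cdot\dot s_i+\gamma^h\nabla\widehat V(s_h)\cdot\dot s_h.\tag{2.1}$$
The estimator $\widehat\nabla^{\rm DP}$ is (2.1) on a model trajectory, and $\widehat\nabla^{\rm DR}$ is (2.1) on a real one. Their biases are
$$b_h^{\rm DP}=\big|\mathbb E\widehat\nabla^{\rm DP}-J_h'(\theta)\big|,\qquad b_h^{\rm DR}=\big|\mathbb E\widehat\nabla^{\rm DR}-J_h'(\theta)\big|.$$
Comparing with $J_h'$ isolates the bias due to the model from that due to the critic or to $\mu$. Both biases vanish when $\widehat f=f$.

## 3 The Expected RP-DR Gradient

Let $K\phi(x)=\mathbb E\phi(x+\xi)$, and let $P\phi=\mathbb E_\varsigma[(K\phi)\circ F]$ be the transition operator. Let $B$ be the closed ball of radius $R$. On continuous vector fields $\alpha:B\to\mathbb C^d$ with the supremum norm, define
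$$\mathcal M\alpha=K\,\mathbb E_\varsigma\big[DF^\top\alpha(F)\big],\qquad \widehat{\mathcal M}\alpha=K\,\mathbb E_\varsigma\big[D\widehat F^\top\alpha(F)\big].$$
In $\widehat{\mathcal M}$, the Jacobian comes from the model while the point $F$ comes from the real system. Gaussian smoothing makes both operators compact, and $\|\widehat{\mathcal M}-\mathcal M\|\le\epsilon$.

**Lemma 3.1** (Expected Gradient). Let $\widehat\alpha_0=K\nabla\widehat V$ and $\widehat\alpha_n=K\nabla r+\gamma\widehat{\mathcal M}\widehat\alpha_{n-1}$. Then
$$\mathbb E\widehat\nabla^{\rm DR}=\sum_{i<h}\gamma^{i+1}\,\mathbb E\big[\widehat u(s_i,\varsigma_i)\cdot\widehat\alpha_{h-1-i}(F(s_i,\varsigma_i))\big].\tag{3.1}$$

Put $\mathcal T\phi=K\mathbb E_\varsigma[\phi\circ F]$. The chain rule gives $\mathcal M\nabla\phi=\nabla\mathcal T\phi$. Also, $|\nabla K\phi|\le\|\phi\|_\infty$, because $\nabla K\phi(x)=\mathbb E[\xi\phi(x+\xi)]$. Hence
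$$\|\mathcal M^n\nabla\phi\|\le\sup_B|\phi|\qquad(n\ge1).\tag{3.2}$$
For the exact model, the fields in Lemma 3.1 are $\alpha_n=\nabla KV_n$, where $V_0=\widehat V$ and $V_n=r+\gamma PV_{n-1}$. Thus $\|\alpha_n\|\le H$ for $n\le h$, and $|J_h'|\le H^2$ regardless of $L$.

Fields that are not gradients need not obey (3.2). We denote the spectral radius of $\mathcal M$ by $\rho$ and call the closed loop a *dynamo* if $\rho>1$. In three dimensions, the curl of $\mathcal M^n\alpha$ is alternately transported and diffused, which is the pulsed-diffusion model of a magnetic field (Bayly & Childress, 1988).

## 4 Main Results

We begin with a baseline, which is a differentiated form of the simulation lemma (Kearns & Singh, 2002).

**Proposition 4.1** (Bias of RP-DP). In every dimension, $b_h^{\rm DP}\le4H^3\epsilon$.

The next two propositions locate the threshold for RP-DR.

**Proposition 4.2** (Bias of RP-DR). Let $S_h=\sum_{n<h}\gamma^n\|\mathcal M^n\|$. If $2\epsilon S_h\le1$, then $b_h^{\rm DR}\le4S_hH^2\epsilon$. In particular, if $\gamma\rho<1$, then $\sup_hb_h^{\rm DR}=O(\epsilon)$ as $\epsilon\to0$.

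Let $C_b^1$ denote bounded maps with bounded continuous derivatives. Let $\mathcal U$ be the corresponding space of fields $u(s,\varsigma)$, differentiated in $s$, with bounds uniform in $\varsigma$.

**Proposition 4.3** (Generic Explosion). Fix $f$, the current policy and $\widehat V$, and drop the normalizations of $u$ and $r$. Let $\mu$ be a nondegenerate Gaussian, and suppose $\gamma\rho>1$. There is an open dense set of triples $(u,r,\Delta)\in\mathcal U\times C_b^1\times C_b^1$ for which the models $\widehat f=f+\eta\Delta$ satisfy
$$\lim_{\eta\to0,\ \eta\ne0}\ \limsup_{h\to\infty}\big(b_h^{\rm DR}\big)^{1/h}=\gamma\rho.$$

Improving the model therefore leaves the exponential rate essentially unchanged until the error is exactly zero. The open dense set is given by the explicit condition (A.2). When $f(s,a)=f_0(s)+a$, every $u\in\mathcal U$ is the velocity of a policy family. For an underactuated system, (A.2) must be checked for the velocities available.

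We next bound $\rho$. Let $A$ be the supremum of the product of the two largest singular values of $DF$, with $A=0$ when $d=1$.

**Proposition 4.4** (Area Bound). Let $q=\max\{1,A\}$. Alternatively, if $d=2$, let $q\ge1$ be such that, for each $\varsigma$, almost every point has at most $q$ preimages under $F(\cdot,\varsigma)$. In either case,
$$\|\mathcal M^n\|\le(n+1)L^2R^4q^n\qquad(n\ge0).$$
Consequently, $\rho\le\min\{L,q\}$. If $q=1$ and $2L^2R^4H^2\epsilon\le1$, then
$$b_h^{\rm DR}\le4L^2R^4H^4\epsilon.\tag{4.1}$$

**Remark 4.5.** Bounds based on Lipschitz constants are polynomial only if the closed loop expands no length. For bias, it suffices that it expands no area. A closed loop whose two largest singular values are at most $10$ and $1/10$ satisfies (4.1) in any dimension. The product of these two singular values is thus the quantity to monitor when RP-DR is used with long unrolls.

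**Proposition 4.6** (Existence of Dynamos). The following closed loops exist, with $F$ smooth and independent of $\varsigma$.

1. For every integer $k\ge2$ and every $\delta>0$, there is a bounded map of $\mathbb R^2$ with $L\le k$, $A\le k$, at most $k$ preimages of almost every point, and $\rho>k-\delta$.
2. For every $d\ge3$, $b\in(0,1/2]$ and $\rho_0$, there is a diffeomorphism of $\mathbb R^d$ onto a subset of $\{|x|\le2b\}$, with bounded derivative and $\rho>\rho_0$.

Part 1 shows that all the bounds on $\rho$ can be approached simultaneously. In part 2, every transition law is within total variation $b$ of $\mathcal N(0,I)$. Even a system that forgets its state almost immediately can therefore be a dynamo. Taking $f(s,a)=F(s)+a$ and $\pi_\theta=\theta u$ at $\theta=0$, and combining the propositions, gives the classification.

**Corollary 4.7** (Classification). For every $\gamma\in(0,1)$, the worst-case bias of RP-DR is as follows.

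| Dimension | Injective closed loops | All closed loops |
|---|---|---|
| $d=1$ | polynomial | polynomial |
| $d=2$ | polynomial | exponential |
| $d\ge3$ | exponential | exponential |

"Polynomial" means that (4.1) holds under its stated condition on $\epsilon$. "Exponential" means that one fixed MDP and policy admit models with arbitrarily small $\epsilon$ for which $\limsup_h(b_h^{\rm DR})^{1/h}>1$. For those same models, $\sup_hb_h^{\rm DP}=O(\epsilon)$.

Finally, the instability can be removed without model rollouts. Let $\nu$ be a probability measure satisfying $\operatorname{Var}_\nu\psi\le C_P\int|\nabla\psi|^2d\nu$ for $\psi\in C_b^1$, and suppose
$$\chi=\sup_{x\in B}\Big\|\frac{d\mathcal N(x,I)}{d\nu}\Big\|_{L^2(\nu)}<\infty.$$
Let $\Pi$ be the orthogonal projection of $L^2(\nu;\mathbb R^d)$ onto the closure $\mathcal G$ of $\{\nabla\psi:\psi\in C_b^1\}$. Define
$$\widetilde\lambda_0=\nabla\widehat V,\qquad\widetilde\lambda_n=\Pi\Big(\nabla r+\gamma\mathbb E_\varsigma\big[D\widehat F^\top(K\widetilde\lambda_{n-1})(F)\big]\Big).$$
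This is the population least-squares fit of the gradient of a scalar function to one-step RP-DR targets, computed on real transitions from $s\sim\nu$.

**Proposition 4.8** (Curl-Free Correction). Let $\kappa=\chi\max\{1,\sqrt{C_P}\}$, and replace $\widehat\alpha_n$ by $K\widetilde\lambda_n$ in (3.1). If $2\kappa H\epsilon\le1$, the resulting bias is at most $4\kappa H^3\epsilon$, whatever the values of $L$ and $\rho$.

## 5 Related Work

**Bias of Model-Based Gradients.** The closest bounds are those of Zhang et al. (2023; Proposition 5.8 of the submitted version) and Westenbroek et al. (2023). Both grow exponentially once the relevant Jacobian norms exceed one. Zhang & Zou (2026) give a tight bound of this type for errors in the critic's gradient. These analyses estimate products of Jacobians trajectory by trajectory, which discards the cancellation in (3.2). They apply without nondegenerate noise, and Zhang et al. measure model error on average, so our hypotheses are stronger in those respects. Under our hypotheses, Propositions 4.2–4.6 identify the actual rate and separate the two estimators. We know of no earlier such separation. Our subject is the mean: the variance of (2.1) can explode even when its bias is small (Parmas et al., 2018).

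**Value-Gradient Critics.** Recursions like the one in Lemma 3.1 underlie dual heuristic programming (Prokhorov & Wunsch, 1997) and Sobolev Bellman operators (Debes & Tuytelaars, 2026). Fitting the gradient of a scalar function is also established practice (Prokhorov & Wunsch, 1997; Czarnecki et al., 2017). Proposition 4.8 contributes a bias guarantee for this device.

**Dynamo Theory.** The planar case of Proposition 4.4 adapts the anti-dynamo argument of Zeldovich (1957). Its area condition is familiar from compound matrices (Muldowney, 1990). Our examples borrow the stretch–twist–fold mechanism (Vainshtein & Zeldovich, 1972) and the solenoid (Smale, 1967). See Arnold & Khesin (1998) for the formulation through differential forms. The fast dynamo problem, recently solved by Coti Zelati et al. (2026), concerns incompressible flows with vanishing diffusion. Our maps are compressible and our noise is fixed, and we make no claim about that problem.

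## 6 A Solvable Example

The bias can also reverse the direction of learning. Identify $\mathbb R^2$ with $\mathbb C$, let $W(s)=s^2/|s|$ with $W(0)=0$, and take
$$f(s,a)=a,\qquad\widehat f(s,a)=e^{\mathrm i\eta}a,\qquad\pi_\theta(s)=\theta W(s),\qquad r=\widehat V=-\tfrac12|s|^2,$$
with $\theta\in[0,1]$ and $\mu=\mathcal N(0,I)$. The model's only error is an actuator misaligned by the angle $\eta$. This example is unbounded and is not differentiable at the origin, so we treat it directly.

**Proposition 6.1** (Gradient Reversal). For $h\ge1$, the objective $J_h$ is strictly decreasing, and RP-DP is unbiased for every $\eta$. Fix $\theta_0\le1$ with $2\gamma\theta_0^2>1$. There are constants $c_1,C,C'>0$ and a function $m_+(\eta)=2-o(1)$ such that, for all small $\eta\ne0$, all $h\ge1$ and all $\theta\in[\theta_0,1]$,
$$\mathbb E\widehat\nabla^{\rm DR}\ge c_1\eta^2\big(\gamma\theta^2m_+\big)^{h-1}-C.$$
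If $h\ge C'\log(1/|\eta|)$, projected ascent along $\mathbb E\widehat\nabla^{\rm DR}$ with a constant step size, started in $[\theta_0,1]$, reaches the worst policy $\theta=1$.

The limiting growth factor $2\theta^2$ is exactly the area expansion of the closed loop. Its Lipschitz constant is $2\theta$.

## 7 Conclusion

Real samples remove compounding prediction errors, but the signal backpropagated along them is no longer a gradient. Whether this is harmful is decided by a spectral radius of the true closed loop, which area expansion controls. Our analysis uses nondegenerate additive noise. The corresponding classification when noise enters only through a few actuators remains open.

## References

- P. Abbeel, M. Quigley, A. Ng. Using inaccurate models in reinforcement learning. *ICML*, 2006.
- J. Amigo, R. Khorrambakht, E. Chane-Sane, N. Mansard, L. Righetti. First order model-based RL through decoupled backpropagation. arXiv:2509.00215, 2025.
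- V. Arnold, B. Khesin. *Topological Methods in Hydrodynamics*. Springer, 1998.
- B. Bayly, S. Childress. Construction of fast dynamos using unsteady flows and maps in three dimensions. *Geophys. Astrophys. Fluid Dyn.*, 1988.
- I. Clavera, V. Fu, P. Abbeel. Model-augmented actor-critic: Backpropagating through paths. *ICLR*, 2020.
- M. Coti Zelati, M. Sorella, D. Villringer. Smooth autonomous fast dynamo action on the three-torus. arXiv:2609.04153, 2026.
- W. Czarnecki et al. Sobolev training for neural networks. *NeurIPS*, 2017.
- B. Debes, T. Tuytelaars. Distributional value gradients for stochastic environments. arXiv:2601.20071, 2026.
- N. Heess et al. Learning continuous control policies by stochastic value gradients. *NeurIPS*, 2015.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
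- J. Muldowney. Compound matrices and ordinary differential equations. *Rocky Mountain J. Math.*, 1990.
- P. Parmas, C. Rasmussen, J. Peters, K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.
- D. Prokhorov, D. Wunsch. Adaptive critic designs. *IEEE Trans. Neural Networks*, 1997.
- S. Smale. Differentiable dynamical systems. *Bull. Amer. Math. Soc.*, 1967.
- S. Vainshtein, Ya. Zeldovich. Origin of magnetic fields in astrophysics. *Sov. Phys. Usp.*, 1972.
- T. Westenbroek, J. Levy, D. Fridovich-Keil. Enabling efficient, reliable real-world reinforcement learning with approximate physics-based models. arXiv:2307.08168, 2023.
- Ya. Zeldovich. The magnetic field in the two-dimensional motion of a conducting turbulent liquid. *Sov. Phys. JETP*, 1957.
- J. Zhang, J. Zou. When do pathwise policy gradients beat REINFORCE? Smoothing and support in world models and simulators. arXiv:2612.28750, 2026.
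- S. Zhang, B. Liu, Z. Wang, T. Zhao. Model-based reparameterization policy gradient methods: Theory and practical algorithms. arXiv:2310.19927, 2023.

## A Proofs

We use three standard facts about a compact operator $\mathcal M$ (Kato, 1966, Chapters III–IV). Its nonzero spectrum consists of isolated eigenvalues, and $(I-z\mathcal M)^{-1}$ is meromorphic in $z$. Its spectral radius is upper semicontinuous in operator norm. If compact operators converge to it in norm, each of its nonzero eigenvalues is a limit of their eigenvalues.

### A.1 Proof of Lemma 3.1

Set $\lambda_h=\nabla\widehat V(s_h)$ and $\lambda_i=\nabla r(s_i)+\gamma D\widehat F(s_i,\varsigma_i)^\top\lambda_{i+1}$. Expanding the recursion for $\dot s_i$ shows that (2.1) equals $\sum_{i<h}\gamma^{i+1}\widehat u(s_i,\varsigma_i)\cdot\lambda_{i+1}$. It suffices to prove
$$\mathbb E[\lambda_{i+1}\mid s_{0:i},\varsigma_{0:i}]=\widehat\alpha_{h-1-i}(F(s_i,\varsigma_i)).$$
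For $i=h-1$, this is the definition of $\widehat\alpha_0$. If it holds at $i+1$, then
$$\mathbb E[\lambda_{i+1}\mid s_{0:i+1},\varsigma_{0:i}]=\Big(\nabla r+\gamma\mathbb E_\varsigma\big[D\widehat F^\top\widehat\alpha_{h-2-i}(F)\big]\Big)(s_{i+1}).$$
Averaging over $\xi_i$ applies $K$ and gives the claim at $i$. ∎

### A.2 Proof of Proposition 4.1

Let $\widehat P$ be the model's transition operator, and set $U_0=\widehat V$ and $U_n=r+\gamma\widehat PU_{n-1}$. The argument of Lemma 3.1, applied to the model and its trajectory $\widehat s_i$, gives
$$\mathbb E\widehat\nabla^{\rm DP}=\sum_{i<h}\gamma^{i+1}\mathbb E\big[\big(\widehat u\cdot\nabla KU_{h-1-i}(\widehat F)\big)(\widehat s_i,\varsigma_i)\big].$$
The bound $|\nabla K\phi|\le\|\phi\|_\infty$ yields $\|(\widehat P-P)\phi\|_\infty\le\epsilon\|\phi\|_\infty$. Therefore $\|U_n-V_n\|_\infty\le\epsilon H^2$ and $\|(\widehat P^i-P^i)\phi\|_\infty\le i\epsilon\|\phi\|_\infty$. Also, $\|\nabla^2K\phi\|\le\|\phi\|_\infty$, since $\mathbb E|Z^2-1|<1$ for a standard normal $Z$.

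In the $i$-th expectation, successively replace $\widehat u$ by $u$, $U$ by $V$, $\widehat F$ by $F$, and $\widehat s_i$ by $s_i$. The errors are at most $\epsilon H$, $\epsilon H^2$, $\epsilon H$ and $i\epsilon H$, and the resulting sum is $J_h'$. Now use $\sum_{i<h}\gamma^{i+1}\le H$ and $\sum_{i<h}i\gamma^{i+1}\le H^2$. ∎

### A.3 Proof of Proposition 4.2

Subtracting the recursions for $\widehat\alpha_n$ and $\alpha_n$ gives
$$\widehat\alpha_n-\alpha_n=\sum_{j<n}\gamma^{j+1}\mathcal M^j(\widehat{\mathcal M}-\mathcal M)\widehat\alpha_{n-1-j}.$$
Thus $E=\max_{n<h}\|\widehat\alpha_n-\alpha_n\|$ satisfies $E\le\epsilon S_h(H+E)$, so $E\le2\epsilon S_hH$. Since $S_h\ge1$ and $\epsilon\le1/2$, Lemma 3.1 gives
$$b_h^{\rm DR}\le H\big(\epsilon H+(1+\epsilon)E\big)\le4S_hH^2\epsilon.\tag{A.1}$$
If $\gamma\rho<1$, then $\sup_hS_h<\infty$ by the spectral radius formula. ∎

### A.4 Proof of Proposition 4.3

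Write $\delta(s,\varsigma)=\Delta(s,\pi_\theta(s,\varsigma))$. Then $\widehat u=u+\eta v$ with $v$ bounded, and
$$\widehat{\mathcal M}=\mathcal M+\eta\mathcal M_\Delta,\qquad\mathcal M_\Delta\alpha=K\mathbb E_\varsigma[D\delta^\top\alpha(F)].$$
By Lemma 3.1, $\limsup_h(b_h^{\rm DR})^{1/h}\le\max\{1,\gamma\widehat\rho\}$, where $\widehat\rho$ is the spectral radius of $\widehat{\mathcal M}$. Upper semicontinuity gives the upper bound. For the lower bound, we show that the model error creates a pole in the generating function of the expected gradients.

*Step 1: the generating function.* Define the bounded linear functional
$$\ell_{u,z}(\alpha)=\sum_{i\ge0}(\gamma z)^i\,\mathbb E[u(s_i,\varsigma_i)\cdot\alpha(F(s_i,\varsigma_i))],\qquad|z|<1,$$
with the dot product extended bilinearly. Put $w_z=\widehat V+zr/(1-z)$. By Lemma 3.1, the series $\sum_{h\ge1}z^h\mathbb E\widehat\nabla^{\rm DR}$ agrees near zero with
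$$G_\eta(z)=\gamma z\,\ell_{\widehat u,z}\big((I-\gamma z\widehat{\mathcal M})^{-1}\nabla Kw_z\big),$$
which is meromorphic in the unit disk. For the exact model,
$$(I-\gamma z\mathcal M)^{-1}\nabla Kw_z=\nabla K(I-\gamma zP)^{-1}w_z.$$
The right side is holomorphic in the disk, and hence so is $G_0$.

*Step 2: creation of a pole.* Choose an eigenvalue $\lambda$ of $\mathcal M$ with $|\lambda|=\rho$, and let $z_0=1/(\gamma\lambda)$, so that $|z_0|<1$. Near $z_0$,
$$(I-\gamma z\mathcal M)^{-1}=(z-z_0)^{-p}\big(Q+O(z-z_0)\big)$$
for some $p\ge1$ and $Q\ne0$. Comparing leading coefficients gives $\mathcal MQ=Q\mathcal M=\lambda Q$. Define the continuous trilinear form
$$\Lambda(u,w,\Delta)=\ell_{u,z_0}\big(Q\mathcal M_\Delta\nabla K(I-P/\lambda)^{-1}w\big),$$
and suppose
$$\Lambda\Big(u,\ \widehat V+\frac r{\gamma\lambda-1},\ \Delta\Big)\ne0.\tag{A.2}$$
The second argument here is $w_{z_0}$.

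Let $\Gamma$ be a small circle about $z_0$, inside the unit disk, that meets or encloses no other pole of $(I-\gamma z\mathcal M)^{-1}$. The resolvent identity gives, uniformly on $\Gamma$,
$$G_\eta=G_0+\eta(\gamma z)^2\ell_{u,z}\big((I-\gamma z\mathcal M)^{-1}\mathcal M_\Delta\nabla K(I-\gamma zP)^{-1}w_z\big)+\eta\widetilde G+O(\eta^2).$$
The term $\widetilde G$ comes from $v$ and is holomorphic in the disk. Consequently,
$$\frac1{2\pi\mathrm i}\oint_\Gamma(z-z_0)^{p-1}G_\eta(z)\,dz=\eta\lambda^{-2}\Lambda(u,w_{z_0},\Delta)+O(\eta^2).$$
For small $\eta\ne0$, this is nonzero, so $G_\eta$ has a pole inside $\Gamma$. The radius of convergence of the series is then at most $|z_0|+\operatorname{radius}(\Gamma)$. Since $J_h'$ is bounded in $h$, shrinking $\Gamma$ proves the lower bound.

*Step 3: condition (A.2) is generic.* It suffices to show that $\Lambda$ is not identically zero. The left side of (A.2) is then a nonzero continuous polynomial in $(u,r,\Delta)$, so it is nonzero on an open dense set. By trilinearity, we may use complex arguments.

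Fix $y\in\mathbb R^d\setminus\{0\}$ and a coordinate $j$. Take $w=(I-P/\lambda)e^{\mathrm iy\cdot s}$ and $\Delta=g\circ f$, where $g\in C_b^1$ equals $x_jy$ near $B$. Then $\mathcal M_\Delta\alpha=\mathcal M((y\cdot\alpha)e_j)$, and
$$\alpha_*:=Q\mathcal M_\Delta\nabla K(I-P/\lambda)^{-1}w=\mathrm i\lambda|y|^2e^{-|y|^2/2}\,Q(e^{\mathrm iy\cdot x}e_j).$$
By Stone–Weierstrass, the fields $e^{\mathrm iy\cdot x}e_j$ span a dense subspace. We can therefore arrange $\alpha_*\ne0$. Since $\mathcal M\alpha_*=\lambda\alpha_*$, this field is smooth, and the continuous function $\phi(s)=\mathbb E_\varsigma|\alpha_*(F(s,\varsigma))|^2$ is not identically zero.

The complex measure $\nu_\lambda=\sum_i\lambda^{-i}\operatorname{Law}(s_i)$ is the sum of $\mu$ and the Gaussian convolution of a finite measure on $B$. Its density is therefore real analytic. Its total mass is $(1-1/\lambda)^{-1}\ne0$, so the density is nonzero almost everywhere. Choose $\psi\in C_c^\infty$ with $\int\psi\phi\,d\nu_\lambda\ne0$, and put $u=\psi(s)\overline{\alpha_*(F)}$. Then $\Lambda(u,w,\Delta)=\int\psi\phi\,d\nu_\lambda\ne0$. ∎

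### A.5 Proof of Proposition 4.4

Let $\|\alpha\|\le1$, and in this proof write $\alpha_n=\mathcal M^n\alpha$. For $n\ge1$, this field is smooth, with curl $\omega_n=D\alpha_n-D\alpha_n^\top$. Gaussian differentiation gives $\|\alpha_1\|\le L$ and $\|\omega_1\|\le2L$.

*Step 1: the curl.* For $n\ge1$,
$$\omega_{n+1}=K\mathbb E_\varsigma\big[DF^\top\omega_n(F)DF\big].$$
For smooth $F$, this holds because the terms containing second derivatives of $F$ cancel. The $C^1$ case follows by mollifying $F$.

For an antisymmetric matrix $\omega$, the quantity $|x^\top\omega y|$ is at most $\|\omega\|$ times the area spanned by $x$ and $y$. Hence $\|\omega_{n+1}\|\le A\|\omega_n\|$.

In the planar alternative, identify $\omega_n$ with a scalar, so that $\omega_{n+1}=K\mathbb E_\varsigma[\det DF\cdot\omega_n(F)]$. The area formula gives
$$\int_{\mathbb R^2}|\det DF|\,|\omega_n(F)|\le q\|\omega_n\|_{L^1(B)}.$$
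The operator $K$ contracts $L^1$ and maps $L^1$ to $L^\infty$ with norm $1/(2\pi)$. Starting from $\|\omega_1\|_{L^1(B)}\le2\pi LR^2$, we obtain $\|\omega_{n+1}\|\le LR^2q^n$. Thus, in both cases,
$$\|\omega_n\|\le2LR^2q^{n-1}\qquad(n\ge1).$$

*Step 2: the potential.* Define $\mathcal I\alpha(x)=\int_0^1\alpha(tx)\cdot x\,dt$ and $\phi_n=\mathcal I\alpha_n$. Differentiating $\phi_n$, and writing $\alpha_n(x)=\int_0^1\partial_t[t\alpha_n(tx)]\,dt$, gives
$$\alpha_n=\nabla\phi_n+\beta_n,\qquad\beta_n(x)=\int_0^1t\,\omega_n(tx)x\,dt,\qquad\|\beta_n\|\le LR^3q^{n-1}.$$
Therefore
$$\alpha_{n+1}=\nabla\mathcal T\phi_n+\mathcal M\beta_n,\qquad\phi_{n+1}=\mathcal T\phi_n-\mathcal T\phi_n(0)+\mathcal I\mathcal M\beta_n.$$
Let $[\phi]=\inf_c\sup_B|\phi-c|$. The Markov operator $\mathcal T$ does not increase this seminorm, so
$$[\phi_1]\le RL,\qquad[\phi_{n+1}]\le[\phi_n]+L^2R^4q^{n-1}.$$
It follows that $[\phi_n]\le nL^2R^4q^{n-1}$. By (3.2),
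$$\|\alpha_{n+1}\|\le[\phi_n]+L\|\beta_n\|\le(n+1)L^2R^4q^{n-1}.$$
This proves the bound on $\|\mathcal M^n\|$, the cases $n=0,1$ being immediate. Together with $\|\mathcal M\|\le L$, it gives the bound on $\rho$. If $q=1$, then $S_h\le L^2R^4H^2$, and Proposition 4.2 gives (4.1). ∎

### A.6 Proof of Proposition 4.6

We compute an eigenvalue for a singular map and then approximate that map smoothly.

**Lemma A.1.** Let $F_j,F_\infty:\mathbb R^d\to B$ be differentiable almost everywhere, with $F_j\to F_\infty$ and $DF_j\to DF_\infty$ almost everywhere. Suppose $\|DF_j\|\le G$, where $\int G(s)e^{-|s|^2/4}ds<\infty$. Then every nonzero eigenvalue of $\mathcal M_\infty$ with a Lipschitz eigenfield is a limit of eigenvalues of $\mathcal M_j$.

*Proof.* We have $\|K\beta\|_{C^2(B)}\le C\int|\beta(s)|e^{-|s|^2/4}ds$. Thus all these operators are compact on $\operatorname{Lip}(B)$. Their differences on that space satisfy
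$$\|\mathcal M_j-\mathcal M_\infty\|\le C\int\big(\|DF_j-DF_\infty\|+G|F_j-F_\infty|\big)e^{-|s|^2/4}ds,$$
which tends to zero by dominated convergence. ∎

Use polar coordinates $w=\varrho e^{\mathrm i\varphi}$ in the plane, and call a field *circular* if it has the form $a(\varrho)\nabla\varphi$. These are exactly the fields satisfying $\alpha(Ow)=\det(O)\,O\alpha(w)$ for all orthogonal $O$, so $K$ preserves them. By Stokes' theorem, a smooth circular field on a centered disk is determined by its curl.

*Part 1.* Let $F_\infty=\min\{\varrho,R\}e^{\mathrm ik\varphi}$. The operator $\mathbf 1_BK\mathbf 1_B$ is compact and self-adjoint on radial functions in $L^2(B)$. Let $\kappa_R$ be its top eigenvalue and $c$ a corresponding eigenfunction, which is smooth on $B$. Testing with $\mathbf 1_B$ shows that $\kappa_R\to1$ as $R\to\infty$.

Set $a(\varrho)=\int_0^\varrho tc(t)\,dt$ and $\alpha=a(\varrho)\nabla\varphi$. This is a smooth circular field on $B$ with curl $c$. Moreover,
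$$DF_\infty^\top\alpha(F_\infty)=k\,a(\min\{\varrho,R\})\nabla\varphi$$
is circular with curl $kc\mathbf 1_B$. After applying $K$, its curl on $B$ is $k\kappa_Rc$. Hence $\mathcal M_\infty\alpha=k\kappa_R\alpha$. Fix $R$ with $k\kappa_R>k-\delta$.

Choose $\psi_j\in C_c^\infty(0,R)$ with $0\le\psi_j\le1$ and $\psi_j\to1$ on $(0,R)$. Put $g_j(\varrho)=\int_0^\varrho\psi_j$ and $F_j=g_j(\varrho)e^{\mathrm ik\varphi}$. These maps are smooth, with singular values $g_j'\le1$ and $kg_j/\varrho\le k$. Since $g_j$ is nondecreasing, almost every point has at most $k$ preimages. Lemma A.1 completes this part.

*Part 2.* Write $s=(w,z)$ with $w=(x,y)$ and $z\in\mathbb R^{d-2}$, and let $B$ be the unit ball. Reducing modulo $x^2=1-y^2$ gives complex polynomials $m,n$ with
$$(x+\mathrm iy)^k=m(y)+x\,n(y)\qquad\text{on }x^2+y^2=1.$$
The curve $n(\mathbb R)$ has area zero. We can therefore choose complex numbers $c_j\to0$ such that $n+c_j$ has no real zero. Then
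$$\Psi_j(x,y,z)=\big(m(y)+(x+\mathrm iz_1)(n(y)+c_j),\ y,\ z_2,\dots,z_{d-2}\big)$$
is a diffeomorphism of $\mathbb R^d$: one first recovers $y$, and then $x+\mathrm iz_1$. With $\tanh$ acting coordinatewise, define
$$F_j(w,z)=b\,\Psi_j\Big(\frac w{\sqrt{j^{-2}+|w|^2}},\ \frac{\tanh z}j\Big).$$
Each $F_j$ is a diffeomorphism onto its image and has bounded derivative. On the unit disk, $|m(y)+xn(y)|\le1$ by convexity in $x$. Thus $|F_j|\le2b$ for large $j$.

For $w\ne0$, the maps and their derivatives converge to those of
$$F_\infty(w,z)=b\,(e^{\mathrm ik\varphi},\ \sin\varphi,\ 0,\dots,0).$$
The derivatives are dominated by $C(1+1/|w|)$, which satisfies the hypothesis of Lemma A.1.

The planar field $\nabla\varphi$ is circular with distributional curl $2\pi\delta_0$. Hence $K\nabla\varphi$ is the smooth field $\alpha=(1-e^{-\varrho^2/2})\nabla\varphi$. Extend it to $\mathbb R^d$ independently of $z$, with zero $z$-components. The first two coordinates of $F_\infty$ have modulus $b$ and angle $k\varphi$, so
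$$DF_\infty^\top\alpha(F_\infty)=k(1-e^{-b^2/2})\nabla\varphi,\qquad\mathcal M_\infty\alpha=k(1-e^{-b^2/2})\alpha.$$
Choose $k$ so that this eigenvalue exceeds $\rho_0$, and apply Lemma A.1. ∎

### A.7 Proof of Proposition 4.8

By Cauchy–Schwarz, $K:L^2(\nu)\to C(B)$ has norm at most $\chi$. Let $v=\nabla\psi$ with $\psi\in C_b^1$ and $\int\psi\,d\nu=0$. For $j\ge1$, (3.2) and the Poincaré inequality give
$$\|\mathcal M^jKv\|\le\sup_B|K\psi|\le\chi\sqrt{C_P}\,\|v\|_{L^2(\nu)}.$$
Thus $\|\mathcal M^jKv\|\le\kappa\|v\|_{L^2(\nu)}$ for all $j\ge0$. Also, $\mathbb E_\varsigma[DF^\top(Kv)(F)]=\nabla P\psi\in\mathcal G$. Both statements extend to all $v\in\mathcal G$ by continuity.

The projection therefore acts only on the error term. With $\widetilde\alpha_n=K\widetilde\lambda_n$, we have
$$\widetilde\alpha_n=K\nabla r+\gamma\mathcal M\widetilde\alpha_{n-1}+\gamma Kv_n,\qquad v_n=\Pi\,\mathbb E_\varsigma\big[(D\widehat F-DF)^\top\widetilde\alpha_{n-1}(F)\big].$$
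Here $v_n\in\mathcal G$ and $\|v_n\|_{L^2(\nu)}\le\epsilon\|\widetilde\alpha_{n-1}\|$. Let $\alpha_n$ be the exact fields of Section 3. Unrolling shows that $E=\max_{n<h}\|\widetilde\alpha_n-\alpha_n\|$ satisfies $E\le\epsilon\kappa H(H+E)$. Since $\kappa\ge1$, we conclude as in (A.1), with $\kappa H$ in place of $S_h$. ∎

### A.8 Proof of Proposition 6.1

Trajectories avoid the origin almost surely. The map $W$ is Lipschitz, and all states have finite moments. Differentiation under the expectation and the proof of Lemma 3.1 therefore remain valid.

Since $|W(s)|=|s|$, both the system and the model satisfy
$$M_i:=\mathbb E|s_i|^2=2\sum_{j=0}^i\theta^{2j}.$$
They thus have the same objective $-\frac12\sum_{i\le h}\gamma^iM_i$. It is strictly decreasing in $\theta$, and RP-DP is unbiased for it.

The Jacobian $DW(s)$ sends $s$ to $W(s)$ and $\mathrm is$ to $2\mathrm iW(s)$. Consequently,
$$DW(s)^\top(pW(s))=(\operatorname{Re}p+2\mathrm i\operatorname{Im}p)\,s\qquad(p\in\mathbb C).$$
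Since $K$ fixes linear fields, $\widehat\alpha_n(x)=-p_nx$. Viewing $p_n$ as a vector in $\mathbb R^2$, we have
$$p_0=e_1,\qquad p_n=e_1+\gamma\theta^2Tp_{n-1},\qquad T=\begin{pmatrix}\cos\eta&\sin\eta\\-2\sin\eta&2\cos\eta\end{pmatrix}.$$
Put $\tau_j=e_1^\top T^je_1$. Using $\widehat u=e^{\mathrm i\eta}W$ and $\operatorname{Re}(e^{-\mathrm i\eta}p)=e_1^\top Tp$, formula (3.1) becomes
$$\mathbb E\widehat\nabla^{\rm DR}=-\theta\sum_{i+j<h}\gamma^{i+1}M_i(\gamma\theta^2)^j\tau_{j+1}.\tag{A.3}$$

For small $\eta$, the characteristic polynomial $x^2-3x\cos\eta+2$ has real roots $m_-\to1$ and $m_+\to2$. Its value at $\cos\eta$ is $2\sin^2\eta$. From $\tau_0=1$ and $\tau_1=\cos\eta$, we obtain
$$\tau_j=(1+c)m_-^j-c\,m_+^j,\qquad c=\frac{2\sin^2\eta}{(m_+-\cos\eta)(m_+-m_-)}=(2+o(1))\eta^2.$$
Take $\eta$ small enough that $\gamma m_-\le(1+\gamma)/2$. Since $M_i\le2(i+1)$, the $m_-$ terms in (A.3) are bounded uniformly in $h$ and $\theta$. All the $m_+$ terms are positive, and the one with $i=0$, $j=h-1$ equals $2c\theta\gamma m_+(\gamma\theta^2m_+)^{h-1}$. This proves the lower bound.

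For small $\eta$, the quantity $\gamma\theta_0^2m_+$ exceeds one by a fixed margin. For a suitable $C'$ and all $h\ge C'\log(1/|\eta|)$, the expected update direction is therefore at least $1$ throughout $[\theta_0,1]$. Projected ascent then reaches $\theta=1$ in finitely many steps and stays there. ∎
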